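# The Depth of Search Needed to Detect Log-Concave Subspace Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottom-up subspace clustering algorithms such as CLIQUE examine histograms of one attribute, then of two, and so on. We determine, up to logarithmic factors, how long clusters can remain invisible to such a search. The data come from a mixture of $r$ log-concave densities on the $d$-dimensional cube, and the task is to tell them from uniform noise. We prove that if all $\ell$-dimensional marginals are uniform, then the mixture is within total variation distance $O(r\log^4\ell/\sqrt\ell)$ of uniform, whatever the dimensionality of the data and of the clusters. Conversely, we construct such mixtures at distance $\Omega(\min\{1,r/\sqrt\ell\})$ when $r\ge C\sqrt{\log\ell}$, and within a factor $O(\log^2\ell)$ of this for every $r\ge4$. Thus, for $r\ge4$ and small $\varepsilon$, detection at distance $\varepsilon$ takes $\tilde\Theta(r^2/\varepsilon^2)$ levels. For fixed $r$ and $\varepsilon$ the running time is polynomial in $d$, and its exponent is optimal up to logarithmic factors among statistical query algorithms.

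**Keywords:** subspace clustering, log-concave mixtures, bounded independence, lower bounds

## 1. Introduction

The CLIQUE algorithm of Agrawal et al. (2005) finds clusters by a level-wise search. At level $\ell$ it counts the records in grid cells of $\ell$-dimensional subspaces. A $k$-dimensional cluster is reached after $k$ levels, at a cost exponential in $k$. To save time, CLIQUE discards subspaces whose histograms look unpromising, and its authors warn that clusters can be lost in this way. They also suggest judging a cluster by how far its density exceeds the expected density.

Both ideas depend on clusters leaving a trace in low-dimensional histograms. This raises the question that we study. If the first $\ell$ levels look exactly like uniform noise, how much structure can still be hidden?

### 1.1. Desiderata for a bound on the depth

***General cluster shapes.*** The bound should cover boxes, oblique and curved convex regions, and clusters whose density falls off gradually. Log-concave densities include all of these.

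***No separation assumptions.*** Clusters may overlap, lie in different subspaces, and have arbitrary weights. One cluster can then fill the gaps in the projections of another.

***Independence of dimensionality.*** The depth should depend neither on the number of attributes nor on the dimensionality of the clusters.

### 1.2. Contributions and layout of the paper

We give a bound with these properties and show that it is nearly the best possible.

Theorem 1 constructs $O(\sqrt k)$ log-concave clusters in $k$ dimensions whose mixture is at constant distance from uniform, although every projection on $k/2$ attributes is exactly uniform. More generally, for $r\ge4$ and small $\varepsilon$, a mixture of $r$ clusters at distance $\varepsilon$ can hide for $\tilde\Omega(r^2/\varepsilon^2)$ levels. Theorem 2 shows that no such mixture hides for more than $\tilde O(r^2/\varepsilon^2)$ levels. Tildes suppress powers of $\log(r/\varepsilon)$. Theorem 3 converts these results into a detection algorithm and a nearly matching statistical query lower bound.

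Section 2 defines the problem. Section 3 gives the construction, and Section 4, the main technical part, gives the upper bound. Section 5 treats running time, and Section 6 concludes.

## 2. Hidden clusters

We model a cluster as a log-concave density. If it depends on only $k$ attributes, then it is a cluster in a $k$-dimensional subspace and the other attributes are uniform. Background noise counts as one more component.

### 2.1. Problem statement

Let $Q=[-1,1]^d$. Densities and expectations of functions on $Q$ refer to the uniform probability measure. For a function $h$, its *mass* is $w(h)=\mathbb Eh$. Its *marginal* $h_S$ is its average over the coordinates outside $S$, and $h_j=h_{\{j\}}$.

An *$r$-mixture* is a density $f=g_1+\dots+g_r$ in which every $g_i\ge0$ is log-concave. A density is *$\ell$-uniform* if $f_S=1$ whenever $|S|\le\ell$. Its total variation distance from uniform is $\operatorname{dist}(f)=\frac12\mathbb E|f-1|$.

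As in CLIQUE, we cut each axis into $\xi$ equal intervals. An $\ell$-dimensional *unit* restricts each of $\ell$ attributes to one interval. Its *selectivity* is its probability under $f$.

***The hiding problem.*** Given $r$ and $\ell$, how large can $\operatorname{dist}(f)$ be for an $\ell$-uniform $r$-mixture $f$, in any dimension?

***Examples.*** The synthetic data of Agrawal et al. (2005) consist of boxes in subspaces together with uniform noise. With $r-1$ boxes they form an $r$-mixture.

For a folklore example of hiding, let $t=(x_1+\dots+x_k)/2$, and take the uniform distribution on the points where the fractional part of $t$ is below $1/2$. It consists of at most $k+1$ convex slabs, is $(k-1)$-uniform, and has distance $1/2$. Its depth is linear in $r$.

***Remarks.*** Our results concern detecting a departure from uniformity. We do not recover the components, which $f$ need not determine.

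***Related work.*** The closest upper bounds are those of De et al. (2023). They detect, in polynomial time, the truncation of a Gaussian by one convex set or by a mixture of symmetric convex sets. They also show that mixtures of arbitrarily many general convex sets cannot be detected from any bounded number of samples. We treat $r$ components without symmetry, on the cube. Our use of dilations follows their convex influences (De et al., 2022).

De et al. (2024) and Lee et al. (2025) detect truncation by sets that are described or approximated by low-degree polynomials. For general convex sets in Gaussian space, the degree of approximation grows with $d$ (Klivans et al., 2008).

For more rigid components, the depth is at most linear in $r$. On the Boolean cube, Chen and Moitra (2019) show that moments of order $2\log r$ determine a mixture of $r$ subcubes, and that order $O(r)$ suffices for mixtures of product distributions. Diakonikolas et al. (2017) construct $r$ Gaussian "parallel pancakes" that match $\Theta(r)$ moments, and obtain a $d^{\Omega(r)}$ statistical query bound.

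Our example also consists of parallel layers. A nearly quadratic relation between layers and depth appears for periodic Gaussian pancakes, where the matching is approximate (Bruna et al., 2021), and for Hamming weights in a residue class (Boppana et al., 2016). Here the marginals match exactly, and the count of $r$ components includes the tails. This gives the exponent $r^2/\varepsilon^2$.

The upper bound adapts several known ideas:

- bounding noise sensitivity by surface area (Klivans et al., 2008), through an interpolation like that of Pisier (1986);
- regularization by decision trees (Diakonikolas et al., 2014);
- level-one inequalities for functions with bounded restrictions (O'Donnell, 2014; Keevash et al., 2024);
- polynomials in a linear form under bounded independence (Diakonikolas et al., 2010).

### 2.2. Tools

The letters $c,C$ denote positive absolute constants that may change from line to line. In proofs, $\ell$ exceeds a sufficiently large constant, and
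$$L=2\lceil10\log_2\ell\rceil .$$

We use the following published facts.

- Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973).
- A real log-concave random variable $Z$ satisfies $\Pr(|Z|>\lambda\mathbb E|Z|)\le Ce^{-c\lambda}$ (Borell, 1974). Its Lebesgue density is at most $(\operatorname{Var}Z)^{-1/2}$ (Lovász and Vempala, 2007).
- For independent centered $Z_j$ and $p\ge2$, Rosenthal's inequality holds in the following form (Pinelis, 1994):
$$\Big\|\sum Z_j\Big\|_p\le C\Big(p\sum\mathbb EZ_j^2\Big)^{1/2}+Cp\Big(\sum\mathbb E|Z_j|^p\Big)^{1/p}.$$
- The Efron–Stein components $h^{=S}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}h_{S'}$ of $h\in L^2(Q)$ are orthogonal and sum to $h$. Averaging over independent resampling of each coordinate with probability $\delta$ multiplies $h^{=S}$ by $(1-\delta)^{|S|}$ (O'Donnell, 2014, Chapter 8).

Suppose that $g$ is log-concave on $[-1,1]$ and attains a positive maximum at $z$. Then $g((x+z)/2)\ge\sqrt{g(x)g(z)}$, and integration gives
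$$\mathbb E\sqrt g\le 2w(g)/\sqrt{\max g}.\tag{1}$$

For odd $n\ge3$, let $q_n$ be the polynomial with $q_n(\sin\theta)=\sin(n\theta)/(n\sin\theta)$. Up to sign, it is the $n$th Chebyshev polynomial divided by $nu$. It factors as
$$q_n(u)=\prod_{1\le j<n/2}(1-u^2/u_j^2),\qquad u_j=\sin(j\pi/n)\in[2j/n,\ \pi j/n].$$
These descriptions give
$$|q_n(u)|\le\min\{1,1/(n|u|)\}\ \text{ for }|u|\le1,\qquad |q_n(u)|\le\tfrac12|2u|^n\ \text{ for }|u|\ge1,\tag{2}$$
$$q_n(u)\ge1-n^2u^2/2\quad\text{and}\quad|q_n'(u)|\le\pi n\qquad\text{for }|u|\le u_1.\tag{3}$$
For derivatives of order $a\le2$ and $|u|\le1/2$, we also have
$$|q_n^{(a)}(u)|\le Cn^a\min\{1,1/(n|u|)\}.\tag{4}$$
When $n|u|\ge1$, this follows by differentiating the quotient. Otherwise it follows because $q_n(\sin\theta)$ is an average of cosines with frequencies below $n$.

## 3. Clusters that hide

We place an oscillation under a polynomial envelope, which makes the marginals exactly uniform. We then split the density into log-concave pieces. Few pieces are needed where the envelope is small.

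Let $d=k=2\ell$ and $t(x)=(x_1+\dots+x_k)/2\in[-\ell,\ell]$.

**Lemma 1.** *If $\omega$ is a real polynomial of degree less than $\ell$, then every marginal of $\omega(t)\cos2\pi t$ on at most $\ell$ coordinates is zero.*

**Proof:** Averaging $\omega(t)e^{2\pi it}$ over one coordinate replaces $\omega(t)$ by $\int_{-1/2}^{1/2}\omega(t+z)e^{2\pi iz}\,dz$. This lowers the degree and sends constants to zero. At least $\ell$ coordinates are averaged. □

**Lemma 2.** *Let $F>0$ be smooth on $[-\ell,\ell]$, and let $-\ell=t_1<\dots<t_r=\ell$. Suppose that $(\log F)''\le(t_{i+1}-t_i)^{-2}$ on each $[t_i,t_{i+1}]$. Then $F$ is a sum of $r$ log-concave functions.*

**Proof:** Let $\Lambda_i$ be the piecewise linear function equal to 1 at $t_i$ and 0 at the other knots, so that $F=\sum\Lambda_iF$. Inside a knot interval of length $\lambda$ adjacent to $t_i$, we have $(\log\Lambda_i)''\le-\lambda^{-2}$. Hence $\log(\Lambda_iF)$ is concave there. At an interior knot $t_i$ its slope jumps downwards. □

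**Theorem 1.** *For $\ell\ge C$ and $r\ge4$, there is an $\ell$-uniform $r$-mixture $f$ in $2\ell$ dimensions with $\frac12\le f\le\frac32$ and*
$$\operatorname{dist}(f)\ge\begin{cases}c\min\{1,r/\sqrt\ell\}&\text{if }r\ge C\sqrt{\log\ell},\\ c\,r/(\sqrt\ell\log^2\ell)&\text{otherwise.}\end{cases}$$

**Proof:** Let $12\sqrt L\le s\le\sqrt\ell$ and $0<\alpha\le1/2$. Let $n$ and $m$ be the largest odd integers not exceeding $k/s$ and $k/(s\sqrt L)$ respectively. Each is at least half of its bound. Define
$$\omega(t)=q_n(t/k)^4\,q_m(t/k)^{2L},\qquad F(t)=1+\alpha\,\omega(t)\cos2\pi t,\qquad f(x)=F(t(x)).$$
We have $0\le\omega\le1$ on $[-\ell,\ell]$, and $\deg\omega<4n+2Lm\le\ell$. By Lemma 1, $f$ is an $\ell$-uniform density.

By (3), $\omega\ge1/2$ for $|t|\le s/4$. By the local central limit theorem, $t(x)$ has Lebesgue density at least $c/\sqrt\ell$ on $[-\sqrt\ell,\sqrt\ell]$ when $x$ is uniform. Therefore
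$$\operatorname{dist}(f)\ge c\alpha s/\sqrt\ell.\tag{5}$$

We next count the components. Put $\rho=4s\sqrt L$. Since $n/k\le1$ and $Lm/k\le1$, (2) and (4) bound $|\omega|$, $|\omega'|$ and $|\omega''|$ by $C\min\{1,s/|t|\}^4$. For $|t|\ge\rho$ we have $|q_m(t/k)|\le1/2$, so there they are at most $C4^{-L}$. Since $(\log F)''\le2|F''|$,
$$(\log F)''\le C\alpha\min\{1,s/|t|\}^4\ \text{ everywhere},\qquad(\log F)''\le\ell^{-2}\ \text{ for }|t|\ge\rho.$$
In Lemma 2, each of the two tails beyond $\pm\rho$ thus needs only one interval.

Take $\alpha=1/2$. The range $[-s,s]$ needs $O(s)$ intervals. Where $2^js\le|t|\le2^{j+1}s$, intervals of length $c4^j$ are allowed, so $O(1+2^{-j}s)$ of them suffice. The total is $O(s+\log L)=O(s)$. If $r\ge C\sqrt{\log\ell}$, we may choose $s=\min\{cr,\sqrt\ell\}$, and (5) gives the first bound.

For smaller $r$, take $s=12\sqrt L$ and $\alpha=c/L^2$. The four knots $\pm\rho,\pm\ell$ then suffice, and (5) gives the second bound. □

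*Remark.* Add any number of independent uniform attributes to this example. At each level up to $k/2$, all subspaces have the same exact histogram, for every $\xi$. They therefore have the same coverage for every density threshold. At these levels, coverage gives CLIQUE's pruning rule no way to identify the $k$ relevant attributes.

## 4. Clusters cannot hide deeper

The proof of the upper bound has four steps:

1. An $\ell$-uniform density is close to uniform if it changes little under noise.
2. A log-concave function that changes much under noise is thin in some direction, or has uneven marginals, or has too little density on the boundary of the cube.
3. Conditioning on a few coordinates controls the marginals of all components. Their boundary deficits can then hardly cancel, and uniformity forces each deficit to be small.
4. A thin component is handled by applying this argument inside a window of comparable width.

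### 4.1. Noise sensitivity

Put $\delta=L/\ell$. Let $x$ be uniform, and obtain $y$ by resampling each coordinate with probability $\delta$. Define
$$\operatorname{NS}(h)=\mathbb E|h(x)-h(y)|,\qquad\mathcal Th(x)=\mathbb E[h(y)\mid x],\qquad\operatorname{Per}(h)=\mathbb E|\nabla h|.$$
We repeatedly use the following identity. If $f$ is $\ell$-uniform and $\psi$ is a sum of bounded functions of at most $\ell$ coordinates each, then $\mathbb E[f\psi]=\mathbb E\psi$.

**Lemma 3.** *A bounded $\ell$-uniform density satisfies $\operatorname{dist}(f)\le6\operatorname{NS}(f)+12e^{-L/2}$.*

**Proof:** Write $h^{\le}=\sum_{|S|\le\ell/2}h^{=S}$. The operator $\mathcal T$ multiplies each remaining component by at most $\kappa=e^{-L/2}$.

We first bound the mass carried by large values. Let $f'=\min\{f,4\}$, $h=\sqrt{f-f'}$ and $\beta=\mathbb Eh^2$. Then
$$\|h-h^\le\|_2^2\le\mathbb E(h(x)-h(y))^2\le\operatorname{NS}(f),$$
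$$4\,\mathbb E[(h^\le)^2\mathbf 1_{h>0}]\le\mathbb E[f(h^\le)^2]=\mathbb E(h^\le)^2\le\beta.$$
The triangle inequality on $\{h>0\}$ gives $\sqrt\beta\le\sqrt\beta/2+\sqrt{\operatorname{NS}(f)}$. Hence $\beta\le4\operatorname{NS}(f)$.

Now let $\varepsilon=\operatorname{dist}(f)=\mathbb E(1-f)^+$, $u=\mathcal T\mathbf 1_{f<1}$ and $\Gamma(z)=z-z^2/2$. Since $\mathcal T$ is self-adjoint, $\mathbb E[(1-f)u]\ge\varepsilon-\operatorname{NS}(f)$. Since $0\le u\le1$, it follows that
$$\mathbb E[(1-f')\Gamma(u)]\ge\varepsilon/2-\operatorname{NS}(f).$$
On the other hand, $\mathbb E[(1-f)\Gamma(u^\le)]=0$ and $\Gamma\le1/2$, so
$$\mathbb E[(1-f')\Gamma(u^\le)]\le\beta/2.$$
The two left sides differ by at most $6\kappa$, because $|1-f'|\le3$ and $\|u-u^\le\|_2\le\kappa$. Thus $\varepsilon/2\le3\operatorname{NS}(f)+6\kappa$. □

**Lemma 4.** *A Lipschitz function satisfies $\operatorname{NS}(h)\le2\sqrt\delta\operatorname{Per}(h)$.*

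**Proof:** Fold the circle $\mathbb R/4\mathbb Z$ onto $[-1,1]$ at unit speed, and lift $h$ to a function $\tilde h$ on the torus. Let $z$ be uniform on the torus. Independently, let each $u_j$ be uniform on $[-2,2]$ with probability $\delta$, and zero otherwise. The pair $(z,z+u)$ folds to a pair distributed as $(x,y)$. For each $t$, the point $z+tu$ is uniform and independent of $u$. Hence $\mathbb E|\langle\nabla\tilde h(z+tu),u\rangle|\le\sqrt{4\delta/3}\operatorname{Per}(h)$. Integrate over $t\in[0,1]$. □

### 4.2. Bounding the perimeter by marginals

For $h\ge0$ with mass $w>0$, define
$$A_j(h)=w-\frac{h_j(1)+h_j(-1)}2,\qquad H(h)=\frac1w\sum_j\mathbb E(h_j-w)^2,$$
$$\sigma(h)=\inf_{|v|=1,\ a\in\mathbb R}\frac1w\mathbb E\big[h\,|\langle v,x\rangle-a|\big],\qquad\operatorname{peak}(h)=\max_j\sup h_j.$$
The *boundary deficit* $A_j$ is linear in $h$, and it equals $-\mathbb E[x_j\partial_jh]$ when $h$ is Lipschitz. We write $A_j^\pm$ for its positive and negative parts. The *width* $\sigma$ is at most 1. A continuous nonnegative function of zero mass vanishes, and we ignore such functions below.

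**Lemma 5.** *If $h$ is Lipschitz and log-concave, then*
$$\sum_jA_j^-(h)\le CH(h),\qquad\sigma(h)\operatorname{Per}(h)\le C\Big(w(h)+H(h)+\sum_jA_j^+(h)\Big).$$

**Proof:** Scale $h$ to mass 1 and write $h=e^{-V}$. Let $X,X',Y$ be independent with density $h$. Put
$$m=\mathbb EX,\qquad b=\mathbb E\nabla h=-\mathbb E\nabla V(X),\qquad D=\mathbb E\langle X-m,\nabla V(X)\rangle=\sum_j(A_j+m_jb_j).$$
By convexity, $B(y,x)=V(y)-V(x)-\langle\nabla V(x),y-x\rangle$ is nonnegative, and $\mathbb EB(Y,X)=D$. The difference $B(Y,X)-B(Y,X')$ is affine in $Y$, with gradient $\nabla V(X')-\nabla V(X)$. Its mean absolute value is at most $2D$. The definition of $\sigma$ and Jensen's inequality therefore give
$$\sigma(h)\,\mathbb E|\nabla V(X)+b|\le2D.\tag{6}$$

Let $\chi_j=\|h_j-1\|_2$, so that $|m_j|\le\min\{1,\chi_j\}$. We claim that
$$A_j^-\le C\chi_j^2,\qquad|b_j|\le C(\chi_j+\chi_j^2+A_j^+).\tag{7}$$
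The numbers $A_j$, $m_j$ and $b_j=(h_j(1)-h_j(-1))/2$ depend only on the log-concave marginal $h_j=e^{-V_j}$. Let $K=\max h_j$.

Suppose that $K>16$. Hölder's inequality gives $1\le(\mathbb E\sqrt{h_j})^2\,\mathbb Eh_j^2$. By (1), $\chi_j^2\ge K/4-1\ge K/8$. Since $|A_j|,|b_j|\le K$, (7) follows.

Suppose that $K\le16$. Then $|b_j|\le8$, $\sigma(h_j)\ge c$ and $\mathbb E(1-X_j^2)\ge c$. Integration by parts gives
$$b_j\,\mathbb E(1-X_j^2)=2m_j+\mathbb E[(1-X_j^2)(V_j'(X_j)+b_j)].$$
Applying (6) to $h_j$, we obtain $A_j+m_jb_j\ge0$ and $|b_j|\le C(|m_j|+A_j^+)$. If $A_j<0$, these imply $-A_j\le Cm_j^2$. This proves (7).

By (7), both $D$ and $|b|$ are at most $C(1+H+\sum A_j^+)$. Finally, (6) gives $\sigma(h)\operatorname{Per}(h)\le|b|+2D$. □

**Lemma 6.** *If $0\le h\le f$ and $f$ is an $L$-uniform density, then $H(h)\le CL(\operatorname{peak}(h)+2^{-L})$.*

**Proof:** Write $K=\operatorname{peak}(h)\ge w$ and $Z=\sum_j(h_j(x_j)-w)$. Then
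$$\mathbb E[hZ]=\mathbb EZ^2=wH.\tag{8}$$
For even $p\le L$, Hölder's inequality gives
$$wH\le w^{1-1/p}\,\mathbb E[fZ^p]^{1/p}=w^{1-1/p}\|Z\|_p.$$
The case $p=2$ shows that $H\le1$. The summands of $Z$ are bounded by $K$ in absolute value. Hence the case $p=L$ and Rosenthal's inequality give
$$H\le C\sqrt{LH\,w^{1-2/L}}+CLK^{1-2/L}H^{1/L}.$$
Thus $H\le CLK^{1-2/L}$, and $K^{1-2/L}\le4(K+2^{-L})$. □

### 4.3. Removing spikes by conditioning

From here through Lemma 11, we assume that $d\ge\ell$, that $r\le\sqrt\ell$, and that $f$ is *prepared*. This means that $f=g_1+\dots+g_r+e$ is bounded and satisfies the following conditions:

- each $g_i$ is Lipschitz and log-concave;
- $f_S=1$ at every point, for $|S|\le\ell$;
- $e\ge0$, and $e_S\le d^{-4}$ at every point, for $|S|<\ell$.

The Appendix reduces the general case to this one.

A *node* $\nu$ is an assignment of values to at most $\ell/4$ coordinates. At a node, functions and the quantities defined above refer to the cube of free coordinates, and $\mathbb E_\nu$ is expectation on that cube. The restriction of $f$ is an $\lfloor\ell/2\rfloor$-uniform density, even after one more coordinate is fixed. To *query* a coordinate is to assign it a uniformly random value.

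Call $h$ *spiked* if $\operatorname{peak}(h)>\max\{16w(h),\ell^{-2}\}$. We first show that a single query usually disposes of a spiked function of very small mass.

**Lemma 7.** *At a node, let $h\le f$ be continuous and log-concave, with mass $w\le\ell^{-4}$. Suppose that $h_j$ attains its maximum at $z$, and that $h_j(z)>\ell^{-2}$. Then $h_S(y)\le\ell^{-2}$ whenever $j\in S$, $|S|\le\ell/2$ and $|y_j-z|\ge1/2$.*

**Proof:** Let $I$ be the slab $|x_j-z|\le1/(8\ell)$. By unimodality, $h_j\le16\ell w$ outside $I$. By (1), the mass outside $I$ is at most $\sqrt{16\ell w}\cdot2w\ell\le w/10$.

Suppose that $h_S(y)>\ell^{-2}$. The map $x\mapsto(1-1/\ell)x+y/\ell$ on $[-1,1]^S$ sends $I$ into its complement and multiplies volume by at least $1/3$. Since $h_S\le1$, log-concavity shows that the value of $h_S$ at the image of $x$ is at least $\ell^{-2/\ell}h_S(x)\ge h_S(x)/2$. The mass outside $I$ is then at least $0.9w/6>w/10$, a contradiction. □

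**Lemma 8.** *At a node, let $h^{(1)},\dots,h^{(r)}\le f$ be continuous and log-concave. While one of them is spiked, query a coordinate that attains its peak. Stop in any case when $\lfloor\ell/4\rfloor$ coordinates in total have been assigned. The expected number of queries is at most $CrL$.*

**Proof:** Fix $i$. Let $w$ be the current mass of $h^{(i)}$, and let $N$ count the queries it has caused. Under any query, $w$ is a martingale. Under a query caused by $h^{(i)}$, (1) shows that $\sqrt w$ shrinks in expectation by a factor of at least two. Hence $2^N\sqrt w$ is a supermartingale with initial value at most 1.

The probability that $h^{(i)}$ causes its $(a+1)$st query while $w>\ell^{-4}$ is therefore at most $\min\{1,2^{-a}\ell^2\}$. These probabilities sum to $O(L)$.

By Lemma 7, a query caused while $w\le\ell^{-4}$ has probability at least $1/2$ of being the last one that $h^{(i)}$ causes. The expected number of such queries is at most 2. □

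### 4.4. Windows

Lemma 5 loses a factor $1/\sigma$ on a thin component. We recover it by multiplying the whole mixture by a polynomial concentrated near that component.

Fix a large constant $C_1$. A *window* of scale $s\in[\ell^{-1/2},1]$ at a node is specified by a unit vector $v$ in the free coordinates and a number $a$ with $|a|\le\sqrt\ell$. Let $n$ be the largest odd integer not exceeding $6\sqrt\ell/(C_1L^{3/2}s)$, and put
$$u=\frac{\langle v,x\rangle-a}{6\sqrt\ell},\qquad P=q_n(u)^{2L},\qquad R=1+(2u)^{2Ln}.$$
Cutting at the roots of $q_n$ writes $P$ as a sum of $n$ Lipschitz *lobes*. Every lobe is log-concave, because all the roots are real. Let $\varphi$ be the central lobe, supported on $|u|\le u_1$. We also allow the trivial window $P=\varphi=R=1$, of scale 1.

**Lemma 9.** *A window of scale $s$ created at $\nu$ has the following properties.*

*(a) The degrees of $P$ and $R$ are at most $\ell/8$. Moreover $\varphi\le1$, $|\nabla\varphi|\le1/s$, $P\le R$ and $P-\varphi\le4^{-L}R$. After at most $\ell$ further coordinates are fixed arbitrarily, $\mathbb ER^2\le4$.*

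*(b) $\mathbb E_\nu P\le CL^{3/2}s$.*

*(c) If $h\le f$ is log-concave at $\nu$, with $w(h)\ge\ell^{-1/2}$ and $\sigma(h)<s$, then the window can be chosen so that $\mathbb E_\nu[h\mathbf 1_{\varphi<1/2}]\le w(h)/\ell$.*

**Proof:** (a) We have $2Ln\le12\ell/(C_1\sqrt L)\le\ell/8$. The pointwise bounds follow from (2), (3) and $nu_1\ge2$. After the further coordinates are fixed, the constant term of $\langle v,x\rangle-a$ has absolute value at most $2\sqrt\ell$. The rest has $\ell$th moment norm at most $\sqrt\ell$, by Khintchine's inequality. Thus $\|2u\|_\ell\le1$ and $\|R\|_2\le2$.

(b) The central lobe confines $\langle v,x\rangle$ to an interval of length $O(L^{3/2}s)$. This variable is log-concave with variance $1/3$, so its density is bounded by a constant. The other lobes contribute at most $2\cdot4^{-L}$.

(c) Choose $v,a$ with $\mathbb E_\nu[h|\langle v,x\rangle-a|]<s\,w(h)$. Since $\mathbb E_\nu[f\langle v,x\rangle^2]=1/3$, Cauchy–Schwarz gives $|a|\le1+w(h)^{-1/2}\le\sqrt\ell$. By (3), $\varphi\ge1/2$ whenever $|\langle v,x\rangle-a|\le C_1Ls/2$. Borell's tail bound finishes the proof. □

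**Lemma 10.** *Consider a window, and a node $\nu$ that equals or extends the node where the window was created. If none of $\varphi g_1,\dots,\varphi g_r$ is spiked at $\nu$, then at $\nu$*
$$\sigma(\varphi g_i)\operatorname{Per}(\varphi g_i)\le CL(\mathbb E_\nu P+1/\ell)\qquad\text{for every }i.$$

**Proof:** All expectations are at $\nu$. Call the product of a lobe and some $g_i$ a *piece*. Every piece is Lipschitz and log-concave, and $Pf$ is the sum of the pieces and $Pe$. We bound the total deficit and then its negative part.

*The total deficit.* Uniformity gives $A_j(Pf)=A_j(P)$. Write $P=\Psi(\langle v',x\rangle)$, where $v'$ is the free part of $v$ and $\Psi\ge0$. If $v'\ne0$, then $\langle v',x\rangle$ has an even unimodal Lebesgue density $\rho$. Therefore
$$\lambda\,\mathbb EP(\lambda x)=\int\Psi(z)\rho(z/\lambda)\,dz$$
is nondecreasing in $\lambda>0$. Differentiation at $\lambda=1$ gives
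$$\sum_jA_j(P)\le\mathbb EP.$$
This also holds if $v'=0$.

With or without one more coordinate fixed, $\mathbb E[Pe]\le(\mathbb Ee\cdot\mathbb E[fP^2])^{1/2}\le2d^{-2}$. Hence $\sum_j|A_j(Pe)|\le2/\ell$.

*Central pieces.* These are not spiked, and their total mass is at most $\mathbb E[Pf]=\mathbb EP$. Lemma 6 gives
$$\sum_iH(\varphi g_i)\le CL(\mathbb EP+1/\ell).$$

*Other pieces.* There are at most $r\ell$ other pieces $h$, and each satisfies $h\le4^{-L}Rf$. Let $Z=\sum Z_j$ be as in (8). By Lemma 9(a), $\mathbb E[RZ_j^2]\le2\mathbb EZ_j^2$. Also $\|\sum_{j\ne j'}Z_jZ_{j'}\|_2\le\sqrt2\,\mathbb EZ^2$ and $\|R\|_2\le2$. Hence
$$\mathbb E[fRZ^2]=\mathbb E[RZ^2]\le5\,\mathbb EZ^2.$$
Cauchy–Schwarz in (8) now gives $(wH)^2\le w\cdot4^{-L}\cdot5wH$. Thus $H(h)\le5\cdot4^{-L}$.

By the first part of Lemma 5, the negative deficits of all pieces sum to at most $CL(\mathbb EP+1/\ell)$. Their signed deficits sum to at most $\mathbb EP+2/\ell$. So their positive deficits also sum to at most $CL(\mathbb EP+1/\ell)$. Apply the second part of Lemma 5 to $\varphi g_i$. □

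### 4.5. Combining the steps

**Lemma 11.** *If $f$ is prepared, then $\operatorname{dist}(f)\le CrL^4/\sqrt\ell$.*

**Proof:** By Lemma 3 and $\operatorname{NS}(e)\le2d^{-4}$, it suffices to prove $\operatorname{NS}(g)\le CL^4/\sqrt\ell$ for each component $g$.

*The decision tree.* We build a tree for $g$ in phases $p=0,\dots,p^*$, where $p^*=\lfloor\frac12\log_2\ell\rfloor$. Phase $p$ has a window $(P_p,\varphi_p)$ of scale $2^{-p}$, and the window of phase 0 is trivial.

In phase $p$, run the procedure of Lemma 8 on $\varphi_pg_1,\dots,\varphi_pg_r$. If the depth reaches $\lfloor\ell/4\rfloor$, declare a *deep* leaf. Otherwise put $h=\varphi_pg$ and apply the first applicable rule:

1. If $w(h)\le\ell^{-1/2}$ or $p=p^*$, declare a *light* leaf.
2. If $\sigma(h)\ge2^{-p-1}$, declare a *wide* leaf.
3. Start phase $p+1$ with the window that Lemma 9(c) provides for $h$.

To make the tree measurable, break ties by index and take $(v,a)$ from a fixed countable dense set.

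*Three averages.* Let $\nu$ be the leaf reached by a uniform point, and let $p$ be its last phase. There are at most $L$ phases, so Lemma 8 gives
$$\mathbb E\operatorname{depth}(\nu)\le CrL^2.\tag{9}$$
Put $M(\nu)=2^p\,\mathbb E_\nu P_p$. Condition on the start of each phase, apply Lemma 9(b), and sum over the phases. This gives
$$\mathbb EM(\nu)\le CL^{5/2}.\tag{10}$$
Put $\Theta_j=g\mathbf 1_{\varphi_j<1/2}$, so that $\Theta_0=0$. On points that reach phase $j+1$,
$$\Theta_{j+1}\le\Theta_j+2\varphi_jg\,\mathbf 1_{\varphi_{j+1}<1/2}.$$
By Lemma 9(c), the last term has integral at most $2/\ell$ over these points. Hence
$$\mathbb E\,\mathbb E_\nu\Theta_p\le2L/\ell.\tag{11}$$

*Noise within a leaf.* At a deep leaf, $\operatorname{NS}_\nu(g)\le2$. By (9), deep leaves have probability at most $CrL^2/\ell$.

At any other leaf, let $h=\varphi_pg$ and $\zeta=\min\{2,1/\varphi_p\}$. Then $0\le g-\zeta h\le\Theta_p$, so
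$$\operatorname{NS}_\nu(g)\le\operatorname{NS}_\nu(\zeta h)+2\,\mathbb E_\nu\Theta_p.$$
Also $w(h)\le\mathbb E_\nu[P_pf]=2^{-p}M$. At a light leaf, this gives
$$\operatorname{NS}_\nu(\zeta h)\le4w(h)\le8(M+1)/\sqrt\ell.$$
At a wide leaf, Lemma 10 and $|\nabla\zeta|\le4\cdot2^p$ give
$$\operatorname{Per}(\zeta h)\le2\operatorname{Per}(h)+4\cdot2^pw(h)\le CL(M+1).$$
By Lemma 4, $\operatorname{NS}_\nu(\zeta h)\le CL^{3/2}(M+1)/\sqrt\ell$ there. Using (10), (11) and $r\le\sqrt\ell$, we obtain
$$\mathbb E\operatorname{NS}_\nu(g)\le CL^4/\sqrt\ell.$$

*Noise between leaves.* Let $B$ be the event that some coordinate queried on $x$ is resampled. Outside $B$, the points $x$ and $y$ reach the same leaf, and their free coordinates undergo the usual noise. The event $B$ is symmetric in $x$ and $y$, and $\mathbb E_\nu g\le1$ at every leaf. Therefore
$$\operatorname{NS}(g)\le\mathbb E\operatorname{NS}_\nu(g)+2\,\mathbb E[g(x)\mathbf 1_B]\le\mathbb E\operatorname{NS}_\nu(g)+2\delta\,\mathbb E\operatorname{depth}(\nu).$$
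The last term is at most $CrL^3/\ell\le CL^3/\sqrt\ell$. □

**Theorem 2.** *Let $2\le\ell\le d$ and $\xi\ge d^{12}$. Let $f$ be an $r$-mixture in which every $\ell$-dimensional unit has selectivity within $d^{-3\ell}\xi^{-\ell}$ of $\xi^{-\ell}$. Then*
$$\operatorname{dist}(f)\le C\,\frac{r\log^4\ell}{\sqrt\ell}.$$
*In particular, this bound holds for every $\ell$-uniform $r$-mixture.*

**Proof:** The claim is trivial if $\ell$ is bounded or $r>\sqrt\ell$. Otherwise, Lemma 12 in the Appendix gives a prepared density $f^*$ with $\mathbb E|f-f^*|\le CrL^{3/2}/\sqrt\ell$. Apply Lemma 11 to $f^*$. □

## 5. The cost of detection

The *detection problem* is to distinguish the uniform distribution from any $r$-mixture with $\operatorname{dist}(f)\ge\varepsilon$, with success probability at least $2/3$. A *statistical query* of tolerance $\lambda$ specifies a function $\psi:Q\to[0,1]$ and receives $\mathbb E[f\psi]$ with an arbitrary error of at most $\lambda$ (Kearns, 1998). Estimating the selectivity of a unit is such a query.

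**Theorem 3.**

*(a) Let $0<\varepsilon\le1/2$, $\ell=\lceil C(r/\varepsilon)^2\log^8(r/\varepsilon)\rceil$ and $d\ge\ell$. For suitable $\xi$ and density threshold $\tau$, CLIQUE's search for dense units, run without coverage-based pruning and stopped at level $\ell$, solves the detection problem. It uses $d^{O(\ell)}$ independent records and $d^{O(\ell)}$ time.*

*(b) Let $r\ge4$, and let $\varepsilon$ be below a sufficiently small constant. Put $\ell=\lfloor c(r/\varepsilon)^2\rfloor$ if $r\ge C\sqrt{\log(1/\varepsilon)}$, and $\ell=\lfloor c(r/\varepsilon)^2/\log^4(r/\varepsilon)\rfloor$ otherwise. For $d\ge2\ell$, any algorithm that solves the detection problem with $q$ statistical queries of tolerance $\lambda$ satisfies*
$$q/\lambda^2\ge\big(d/(16\ell)\big)^\ell.$$

**Proof:** (a) Take $\xi=d^{12}$ and $\tau=\xi^{-\ell}+d^{-27\ell}/2$. If $\operatorname{dist}(f)\ge\varepsilon$, Theorem 2 gives an $\ell$-dimensional unit whose selectivity differs from $\xi^{-\ell}$ by more than $d^{-15\ell}$. The selectivities in its subspace sum to 1, so one of them exceeds $\xi^{-\ell}+d^{-27\ell}$.

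There are at most $d^{13\ell}$ units of dimension $\ell$. By Hoeffding's inequality, $d^{60\ell}$ records estimate all their selectivities to within $d^{-27\ell}/3$, with probability at least $2/3$. In that event, the search finds a dense unit at level $\ell$ exactly in the non-uniform case.

(b) Theorem 1 gives an $\ell$-uniform $r$-mixture on $2\ell$ attributes at distance at least $\varepsilon$. Place it on a set $S$ of attributes, and write the resulting density on $Q$ as $1+G^S$. Then $\|G^S\|_2\le1/2$. If $|S\cap S'|\le\ell$, averaging over $S\setminus S'$ shows that $G^S$ and $G^{S'}$ are orthogonal.

A greedy choice gives $N$ sets whose pairwise intersections have fewer than $\ell$ elements, where
$$N\ge\frac{\binom d{2\ell}}{\binom{2\ell}\ell\binom{d-\ell}\ell}=\frac{\binom d\ell}{\binom{2\ell}\ell^2}\ge\Big(\frac d{16\ell}\Big)^\ell.$$

We finish with the orthogonality argument of Blum et al. (1994). By Bessel's inequality, the answer $\mathbb E\psi$ to a query $\psi$ is valid for all but $1/(4\lambda^2)$ of these densities. Give this answer whenever it is valid. For a random one of the $N$ sets, the run differs from the run on the uniform distribution with probability at most $q/(4\lambda^2N)$. This probability must be at least $1/3$. □

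## 6. Conclusions

For mixtures of $r\ge4$ log-concave clusters at a small distance $\varepsilon$ from uniform noise, the worst-case depth of detection is $r^2/\varepsilon^2$, up to logarithmic factors. The dimensionality of the clusters, which governs the cost of finding all dense units, does not enter this bound. No choice of grid, threshold or pruning rule can substantially reduce the depth, because the histograms in our example are exactly uniform.

The algorithm establishes the exponent of the problem and is not intended for practical use. The logarithmic gap between Theorems 1 and 2 remains open. So does the exact depth for clusters that are uniform on convex sets. At constant distance, the slab example and Theorem 2 place that depth between $\Omega(r)$ and $\tilde O(r^2)$.

## Appendix: From histograms to exact marginals

**Lemma 12.** *Under the hypotheses of Theorem 2, with $\ell$ large and $r\le\sqrt\ell$, there is a prepared density $f^*$ with $\mathbb E|f-f^*|\le CrL^{3/2}/\sqrt\ell$.*

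**Proof:** Discard components of zero mass. The remaining components are bounded. Put $\gamma=d^{-5}$, $\theta=d^{-6}$ and $\theta'=\theta-2/\xi$.

*Correcting the histogram.* This step follows the mixing idea of Alon et al. (2003). Let $\bar f$ be the average of $f$ on each $d$-dimensional unit, and let $\psi=\sum_{1\le|S|\le\ell}\bar f^{=S}$. Each term is bounded by $2^{|S|}d^{-3\ell}$, so $|\psi|\le\gamma$. Hence
$$f'=\frac{\bar f-\psi+\gamma}{1+\gamma}$$
is an $\ell$-uniform density, and $0\le f'-\bar f/(1+\gamma)\le2\gamma$.

*Smoothing.* Given $x\in Q$, define a random point $Y(x)$ with independent coordinates. With probability $1-\theta$, let $Y_j=(1-\theta)x_j+\theta u_j$, where $u_j$ is uniform on $[-1,1]$. Otherwise, draw $Y_j$ from a fixed density. For uniform $x_j$, the first branch has density at most $1/(1-\theta)$. We can therefore choose the fixed density so that $Y_j$ is uniform whenever $x_j$ is.

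Then $f^*(x)=\mathbb Ef'(Y(x))$ satisfies $f^*_S=1$ at every point, for $|S|\le\ell$. Define
$$g_i^*(x)=\frac{(1-\theta)^d(\theta'/\theta)^d}{1+\gamma}\ \mathbb E_u\,g_i\big((1-\theta)x+\theta'u\big),\qquad e=f^*-\sum_ig_i^*.$$
Each $g_i^*$ is Lipschitz and log-concave.

Consider the three cubes centered at $(1-\theta)x$ with half-widths $\theta-4/\xi$, $\theta'$ and $\theta$. Every unit that meets one of the first two is contained in the next. So the integral of $f$ over the middle cube lies between the integrals of $\bar f$ over the other two. This gives
$$0\le e(x)\le2\gamma+\sum_j\mathbb E[f'(Y(x))\mathbf 1_{B_j}],$$
where $B_j$ is the event that coordinate $j$ takes the second branch or has $|u_j|>1-4/(\xi\theta)$.

Average over the coordinates outside a set $S$ with $|S|<\ell$. Since $f'_{S\cup\{j\}}=1$, the $j$th term becomes $\Pr(B_j)\le5d^{-6}$. Thus $e_S\le7d^{-5}\le d^{-4}$, and $f^*$ is prepared. A change of variables gives $w(g_i^*)\le w(g_i)$ for every $i$, and these differences in mass sum to $\mathbb Ee\le d^{-4}$.

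*Components with $\sigma(g_i)\ge1/d$.* Extend $g_i$ by zero, and convolve it with the uniform distribution on a small cube to obtain $g$. This does not decrease its width. The proof of (6) applies on $\mathbb R^d$, now with $b=0$ and $D=d$. It gives $\int|\nabla g|\le2d^2\int g$.

The straight interpolation from $x\in Q$ to $(1-\theta)x+\theta'u$ has speed at most $2\theta\sqrt d$ and Jacobian at least $1/2$. Hence
$$\mathbb E\big|g(x)-g((1-\theta)x+\theta'u)\big|\le8\theta d^{5/2}.$$
Let the small cube shrink to a point. Since the prefactor in $g_i^*$ is $1-O(d^{-5})$, we obtain $\mathbb E|g_i-g_i^*|\le Cd^{-3}$.

*Components with $\sigma(g_i)<1/d$.* We show that $w(g_i^*)\le CL^{3/2}/\sqrt\ell$. We may assume that $w(g_i^*)\ge\ell^{-1/2}$, and then $w(g_i)\le2w(g_i^*)$.

Let $X$ have density $g_i/w(g_i)$. The function $g_i^*$ is at most $w(g_i)$ times the density of $(X-\theta'u)/(1-\theta)$, and this point lies within $3\theta\sqrt d$ of $X$. Hence $\sigma(g_i^*)\le4/d<\ell^{-1/2}$. Apply Lemma 9 to $f^*$ and $g_i^*$ at the empty node, with scale $\ell^{-1/2}$. It gives
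$$(1-1/\ell)\,w(g_i^*)\le2\,\mathbb E[Pf^*]=2\,\mathbb EP\le CL^{3/2}/\sqrt\ell.$$
It follows that $\mathbb E|g_i-g_i^*|\le2w(g_i^*)+d^{-4}\le CL^{3/2}/\sqrt\ell$.

Summing over all components and adding $\mathbb Ee$ proves the lemma. □
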